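\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\renewcommand\thesection{\Roman{section}}
\renewcommand\thesubsection{\roman{subsection}}
\newcommand{\sd}{\Sigma\Delta}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{Theor}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rk}{Remark}

\title{\bfseries On a short proof of one-stage recovery for\\ $\sd$-quantized compressed sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In compressed sensing (CS), a nearly sparse signal is recovered from a few linear measurements, which in practice must be quantized. Arian and Y\i lmaz showed that if the first $\ell$ of $m$ measurement vectors form a restricted isometry, then a fixed orthogonal transform, $r$th-order $\sd$ quantization and one convex program give a quantization error of order $(m/\ell)^{-r+1/2}$, stably and robustly. Their proof uses a pseudo-inverse argument and two imported results, on the singular values of difference matrices and on robust $\ell_1$ recovery. We give a proof of about one page that imports nothing beyond elementary linear algebra. It uses one trigonometric test vector and one inequality applied twice. It covers both acquisition schemes of Arian and Y\i lmaz and gives explicit constants.

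\medskip
\noindent Index Terms--compressed sensing, $\sd$ quantization, one-stage reconstruction, restricted isometry property
\end{abstract}

\section{Introduction}

Compressed sensing (CS) seeks to recover a signal $x\in\R^n$ from $y=\Phi x+\eta$, where $\Phi$ is an $m\times n$ matrix and $\eta$ is noise. This is possible with $m\ll n$ when $x$ is nearly $k$-sparse, that is, when
\[
\sigma_k(x):=\min\{\|x-v\|_1:\ v \text{ has at most } k \text{ non-zero entries}\}
\]
is small. The usual hypothesis on a (real or complex) matrix $A$ is the restricted isometry property (RIP), which is a bound on
\[
\delta_{s}(A):=\max_{|T|\le s}\|I-A_T^*A_T\|_{2\to2}.
\]
Here $A_T$ consists of the columns of $A$ indexed by $T$. Likewise, $v_T$ is the restriction of a vector $v$ to $T$. A digital decoder sees only a quantized version $q$ of the measurements, and two kinds of quantizers appear below.

\subsection{Memoryless scalar quantization for CS}

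A memoryless scalar quantizer (MSQ) of resolution $\delta'$ rounds each measurement separately, with error at most $\delta'/2$ in modulus. If this error is treated as noise, robust recovery \cite{crt} gives a bound proportional to $\delta'$, which does not improve as $m$ grows; see \cite{glpsy}.

\subsection{Noise-shaping quantizers for CS}

Let $D$ be the $m\times m$ matrix with $1$ on the diagonal, $-1$ on the first subdiagonal and $0$ elsewhere. A stable $r$th-order $\sd$ quantizer with step size $\delta$ maps its input $y$ to a vector $q$ such that
\begin{equation}\label{stable}
\|D^{-r}(y-q)\|_\infty\le C_r\delta .
\end{equation}
The greedy scheme has $C_r=1/2$ \cite[Section 2.1]{swy}. Quantizing the real and imaginary parts of complex data separately multiplies $C_r$ by $\sqrt2$. As in \cite{ay}, inputs are assumed to lie in the range where \eqref{stable} holds. We use nothing else about the quantizer.

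G\"unt\"urk et al.\ \cite{glpsy} showed that such quantizers give polynomial error decay in $m$ for Gaussian matrices, and Krahmer et al.\ \cite{ksy} treated sub-Gaussian matrices. Their decoder has two stages, the first of which must find the support of an exactly sparse signal.

\section{One-stage recovery for $\sd$-quantized CS}

Saab, Wang and Y\i lmaz \cite{swy} removed the need to find the support. For a measurement matrix $\Psi$ and a noise level $\epsilon$, they solve
\begin{equation}\label{decoder}
(\hat x,\hat\nu)\in\arg\min_{(z,\nu)}\|z\|_1\quad\text{s.t.}\quad
\|D^{-r}(\Psi z+\nu-q)\|_2\le C_r\delta\sqrt m,\quad \|\nu\|_2\le\epsilon\sqrt m .
\end{equation}
(For complex data, $\nu$ ranges over $\C^m$.) Their guarantee is for sub-Gaussian $\Psi$. The deterministic statement behind it is recorded in \cite[Theorem 4]{fks}, where it is applied to partial random circulant matrices.

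\subsection{Other measurement systems}

Arian and Y\i lmaz \cite{ay} take $\Psi=U\Phi$, with a fixed orthogonal matrix $U$ and any $\Phi$ that has the following property.

\medskip
\noindent\textbf{Property (P1).} Let $\Phi_\ell$ consist of the first $\ell$ rows of $\Phi$. Then $\Phi$ has (P1) of order $(k,\ell)$ if $\delta_{2k}(\Phi_\ell/\sqrt\ell)<1/9$.
\medskip

They also normalize the columns of $\Phi$, which we will not need. Their $U$ is the matrix of left singular vectors of $H=[\,C_rD^r\ \ \frac{\epsilon}{\delta}I\,]$. Since $HH^T=C_r^2D^r(D^r)^T+(\epsilon/\delta)^2I$, it is equally a matrix of left singular vectors of $D^r$:
\begin{equation}\label{svd}
D^r=U\Lambda V^T,\qquad \Lambda=\operatorname{diag}(s_1,\dots,s_m),\qquad 0<s_1\le\dots\le s_m .
\end{equation}
The increasing order is the one used in the proof in \cite{ay}; see Remark \ref{order}. The main result of \cite{ay} is an error bound for \eqref{decoder} under (P1). It is stated as Theorem 1 there, and as Theorem 3 for a variant with a digital buffer.

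\subsection{The earlier proof and the present one}

The simplest earlier proof we know is that of \cite{swy}, as adapted in \cite{ay}. It has three parts, and we simplify each of them.

\begin{enumerate}
\item \emph{Singular values.} The bound $s_\ell\le(3\pi r\ell/m)^r$ comes from \cite[Appendix A]{glpsy} and \cite[Proposition 2.2]{ksy}. It needs the exact singular values of $D$, a lemma that $(D^r)^TD^r-(D^TD)^r$ has rank at most $2r$, and Weyl's eigenvalue inequalities. Lemma \ref{test} replaces all three by one test vector and gives a smaller constant.

\item \emph{Sparse recovery.} An inequality of Foucart \cite{foucart} is quoted as \cite[Lemma 1]{ay}. The standard route to it cuts the error into sorted blocks, derives a robust null space property, deduces an $\ell_1$ error bound, and then deduces an $\ell_2$ error bound. Lemma \ref{twice} reaches the $\ell_2$ bound directly, without blocks or a null space property.

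\item \emph{The two constraints.} These are merged by means of $H$, its pseudo-inverse and a bound on the singular values of the latter. We subtract the two residuals and read off $\ell$ coordinates.
\end{enumerate}

The tools are classical, and Remark \ref{credit} gives their origins. Our contribution is the short route through them.

\section{The two approaches}

\subsection{Approach 1: A modified measurement matrix}

\begin{Theor}\label{main}
Suppose that $\Phi\in\C^{m\times n}$ has (P1) of order $(k,\ell)$, where $1\le\ell\le m$. Let $x\in\R^n$, let $\|e\|_2\le\epsilon\sqrt m$, and let $q$ be the $r$th-order $\sd$ quantization of $U\Phi x+e$. Then every solution of \eqref{decoder} with $\Psi=U\Phi$ satisfies
\begin{equation}\label{bound}
\|x-\hat x\|_2\le 6C_r(\pi r)^r\Big(\frac m\ell\Big)^{-r+1/2}\delta+6\sqrt{\frac m\ell}\,\epsilon+2\,\frac{\sigma_k(x)}{\sqrt k}.
\end{equation}
\end{Theor}

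This contains \cite[Theorem 1]{ay}, with $C=6\max\{1,C_r(\pi r)^r\}$. We first prove two lemmas.

\begin{lem}\label{test}
For $1\le\ell\le m$ we have $s_\ell\le\big(\pi(\ell+r-1)/m\big)^r\le(\pi r\ell/m)^r$.
\end{lem}

\begin{proof}
Put $N=\ell+r-1$, so that $N\le r\ell$. If $N\ge m$, then $s_\ell\le\|D\|_{2\to2}^r\le2^r$ suffices. Otherwise, for $c\in\C^{N+1}$ let
\[
f(t)=\sum_{j=0}^Nc_je^{i\xi_jt},\qquad \xi_j=\frac{\pi(2j-N)}m,\qquad v=(f(1),\dots,f(m))^T .
\]
Choose $c\ne0$ satisfying the $N$ homogeneous linear conditions
\[
f(t)=0\quad(1-r\le t\le0,\ t\in\Z),\qquad\qquad (V^Tv)_j=0\quad(1\le j<\ell).
\]
By the first group of conditions, $D^rv$ agrees with the $r$th backward difference of $f$, including at the boundary:
\[
(D^rv)_t=\sum_{j=0}^Nc_j(1-e^{-i\xi_j})^re^{i\xi_jt},\qquad 1\le t\le m .
\]
Since $N<m$, these exponentials are orthogonal on $\{1,\dots,m\}$. Also $|1-e^{-i\xi_j}|\le|\xi_j|\le\pi N/m$. Hence $v\neq0$ and $\|D^rv\|_2\le(\pi N/m)^r\|v\|_2$. By the second group, $\|D^rv\|_2=\|\Lambda V^Tv\|_2\ge s_\ell\|v\|_2$.
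\end{proof}

\begin{lem}\label{twice}
If $\theta:=\delta_{2k}(A)<1/3$ and $\|x+h\|_1\le\|x\|_1$, then
\[
(1-3\theta)\|h\|_2\le2\|Ah\|_2+\frac{2\sigma_k(x)}{\sqrt{3k}} .
\]
\end{lem}

\begin{proof}
Let $\|g\|_{(k)}=\max_{|T|\le k}\|g_T\|_2$ be the Euclidean norm of the $k$ largest entries (in modulus) of a vector $g$. We may assume $h\ne0$. Put
\[
a=\|h\|_{(k)}>0,\qquad M=3a+2\sigma_k(x)/\sqrt k .
\]
If $S$ indexes the $k$ largest entries of $x$, the triangle inequality on $S$ and on its complement gives
\[
\|x\|_1\ge\|x+h\|_1\ge\|x\|_1-2\sigma_k(x)+\|h\|_1-2\|h_S\|_1 .
\]
Thus $\|h\|_1\le2\sqrt k\,a+2\sigma_k(x)$. Given any $g\in\C^n$, use Cauchy--Schwarz on the $k$ largest entries of $g$, and bound each other entry by $\|g\|_{(k)}/\sqrt k$. This yields
\begin{equation}\label{key}
|\langle g,h\rangle|\le\|g\|_{(k)}\Big(a+\frac{\|h\|_1}{\sqrt k}\Big)\le M\|g\|_{(k)} .
\end{equation}

First take $g=h$. Then $\|h\|_2^2\le Ma\le M^2/3$.

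Next take $g=(I-A^*A)h_0$, where $h_0$ keeps the $k$ largest entries of $h$ and is zero elsewhere. Any $k$ indices together with the support of $h_0$ form a set of size at most $2k$, so $\|g\|_{(k)}\le\theta a$ by the definition of $\delta_{2k}$. Therefore
\[
a^2=\langle h_0,h\rangle=\langle Ah_0,Ah\rangle+\langle g,h\rangle\le\sqrt{1+\theta}\,a\|Ah\|_2+\theta aM .
\]
Divide by $a$ and substitute into the definition of $M$ to get
\[
(1-3\theta)M\le3\sqrt{1+\theta}\,\|Ah\|_2+2\sigma_k(x)/\sqrt k .
\]
The claim follows, because $\|h\|_2\le M/\sqrt3$ and $3(1+\theta)\le4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $h=\hat x-x$ and $A=\Phi_\ell/\sqrt\ell$. By \eqref{stable}, the pair $(x,e)$ is feasible for \eqref{decoder}, so $\|x+h\|_1\le\|x\|_1$. Subtracting the residuals of the feasible pairs $(\hat x,\hat\nu)$ and $(x,e)$ gives
\[
U\Phi h=D^rw+(e-\hat\nu),\qquad\|w\|_2\le2C_r\delta\sqrt m,\qquad\|e-\hat\nu\|_2\le2\epsilon\sqrt m .
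\]
By \eqref{svd}, $\Phi h=\Lambda V^Tw+U^T(e-\hat\nu)$. The first $\ell$ coordinates of this identity and Lemma \ref{test} give
\[
\|Ah\|_2\le\frac{s_\ell\|w\|_2+\|e-\hat\nu\|_2}{\sqrt\ell}\le2\sqrt{\frac m\ell}\,\Big(C_r\delta\Big(\frac{\pi r\ell}m\Big)^r+\epsilon\Big).
\]
Since $\delta_{2k}(A)<1/9$, Lemma \ref{twice} gives $\|h\|_2\le3\|Ah\|_2+\sqrt3\,\sigma_k(x)/\sqrt k$, and \eqref{bound} follows.
\end{proof}

\begin{rk}
The same proof works whenever $\theta=\delta_{2k}(\Phi_\ell/\sqrt\ell)<1/3$. The right-hand side of \eqref{bound} is then multiplied by $2/(3-9\theta)$.
\end{rk}

\begin{rk}\label{credit}
The plan of combining small singular values of $D^r$ with the RIP of $\ell$ rows is that of \cite{fk,swy}. In Lemma \ref{test}, the dimension count is the one behind the Courant--Fischer theorem. Comparing Toeplitz matrices with periodic ones is also standard; see, e.g., \cite[Section 4]{bw}.

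Bounds like Lemma \ref{twice} are well known, also under weaker RIP conditions \cite{cz}. The estimate for $\|h\|_1$ is the cone constraint of \cite{crt}. Pairing $Ah$ with the image of the largest entries of $h$ is as in \cite{candes} and \cite[Theorem 6.9]{fr}; the latter obtains exact recovery under $\delta_{2k}<1/3$ using blocks. The first inequality in \eqref{key} is the familiar splitting from interpolation between $\ell_1$ and $\ell_2$ (see \cite{ms}). It serves here as a dual substitute for the block decomposition and for the sparse representation of polytopes in \cite{cz}.
\end{rk}

\begin{rk}\label{order}
The order in \eqref{svd} is not stated in \cite{ay}, but the step $\|\Sigma^{-1}\Phi h\|_2\ge\sigma_\ell(H^\dagger)\|\Phi_\ell h\|_2$ in the proof of Theorem 3 there relies on it. The formula for $r=1$ in \cite[Remark 1]{ay},
\[
U_{tj}=\frac2{\sqrt{2m+1}}\cos\big((t-\tfrac12)\varphi_j\big),\qquad\varphi_j=\frac{(2m-2j+1)\pi}{2m+1},
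\]
lists the columns in the opposite order, and they must be reversed for the theorem to hold. To see this, keep that order and take $m\ge6$, $n=\ell=2$, $k=1$, $\epsilon=0$. Let $\Phi$ have columns $\sqrt2\,\mathbf e_j+\sqrt{m-2}\,\mathbf e_{j+2}$, $j=1,2$, where $\mathbf e_j$ are the standard basis vectors. For $j\le3$, the partial sums of column $j$ of $U$ equal $\sin(t\varphi_j)/(\sqrt{2m+1}\sin(\varphi_j/2))$ and have modulus at most $m^{-1/2}$. So for $x=(\delta/4,0)^T$, all partial sums of $U\Phi x$ have modulus below $\delta/2$. The greedy quantizer with alphabet $\delta\Z$ returns $q=0$, whence $\hat x=0$ and the error is $\delta/4$ for every $m$.
\end{rk}

\subsection*{Implications for bounded orthonormal systems}

Let the rows of $\Phi$ be independent random samples of a bounded orthonormal system with constant $K$, for example random rows of the unnormalized DFT matrix. By \cite[Theorem 12.31]{fr}, if $0<\theta<1$ and $\ell\ge CK^2\theta^{-2}s\log^4n$ for a universal $C$, then $\delta_s(\Phi_\ell/\sqrt\ell)\le\theta$ with probability at least $1-n^{-\log^3n}$. Taking $s=2k$ and $\theta=1/10$ recovers \cite[Corollary 1]{ay}.

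\begin{cor}
If $m\ge\ell\ge200\,CK^2k\log^4n$, then with probability at least $1-n^{-\log^3n}$ the conclusion of Theorem \ref{main} holds for all $x$ and $e$ as in that theorem.
\end{cor}

\subsection{Approach 2: A digital buffer}

The second scheme of \cite{ay} applies $U$ after digitization. One measures $y=\Phi x+\eta$ with $\|\eta\|_\infty\le\epsilon$, and stores the output $y_{MSQ}$ of an MSQ of resolution $\delta'$. The final representation $q$ is the $r$th-order $\sd$ quantization of $Uy_{MSQ}$.

\begin{Theor}\label{buffer}
Suppose that $\Phi$ has (P1) of order $(k,\ell)$, that $\ell\le m\le m_{\max}$, and that $\delta'=\delta(3\pi r/m_{\max})^r$. Let $x\in\R^n$, let $q$ be as above, and let $\hat x$ solve \eqref{decoder} with $\Psi=U\Phi$ and with $\epsilon+\delta'/2$ in place of $\epsilon$. Then
\[
\|x-\hat x\|_2\le\Big(3+\frac{6C_r}{3^r}\Big)(3\pi r)^r\Big(\frac m\ell\Big)^{-r+1/2}\delta+6\sqrt{\frac m\ell}\,\epsilon+2\,\frac{\sigma_k(x)}{\sqrt k}.
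\]
\end{Theor}

The proof of \cite[Theorem 3]{ay} assumes $C_r=1/2$. For this value, and indeed for all $C_r\le3^r/2$, Theorem \ref{buffer} gives that result with $C_4=3$ and $C_5=1$.

\begin{proof}
We have $Uy_{MSQ}=U\Phi x+e$, where $e=U(\eta+y_{MSQ}-y)$ satisfies $\|e\|_2\le(\epsilon+\delta'/2)\sqrt m$. Apply Theorem \ref{main} and use $\delta'\le\delta(3\pi r\ell/m)^r$.
\end{proof}

\section{One-stage recovery with deterministic matrices}

For completeness we also verify (P1) for the chirp matrices of \cite[Definition 1]{ay}. That paper quotes Weyl's bound for quadratic exponential sums. For a prime modulus, Weyl's classical differencing argument is short enough to give in full.

Let $p$ be an odd prime, $\omega=e^{2\pi i/p}$ and $b=\lfloor\sqrt p\rfloor$. Let $\bar\Phi$ be the $p\times pb$ matrix with columns $(\omega^{\alpha t^2+\beta t})_{t=0}^{p-1}$, where $\alpha\in\{0,\dots,p-1\}$ and $\beta\in\{b,2b,\dots,b^2\}$.

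\begin{Theor}\label{chirp}
If $32k\sqrt{p\log p}\le\ell\le p$, then $\bar\Phi$ has (P1) of order $(k,\ell)$.
\end{Theor}

\begin{proof}
Two distinct columns of $\bar\Phi_\ell$ have inner product $G=\sum_{t=0}^{\ell-1}\omega^{\alpha t^2+\beta t}$, where $\alpha$ and $\beta$ now denote the differences of their parameters. Let $\rho(j)$ be the distance from $j$ to $p\Z$. If $\omega^j\ne1$, any sum of consecutive powers of $\omega^j$ has modulus at most $1/|\sin(\pi j/p)|\le p/(2\rho(j))$.

\textbf{Case 1.} If $\alpha=0$, then $b\le|\beta|\le p-b$, so $|G|\le p/(2b)\le\sqrt p$.

\textbf{Case 2.} If $\alpha\ne0$, expand $|G|^2$ and group the terms by the difference $d$ of their indices. Since $d\mapsto2\alpha d$ permutes the non-zero residues modulo $p$,
\[
|G|^2\le\ell+2\sum_{d=1}^{\ell-1}\Big|\sum_{t=0}^{\ell-1-d}\omega^{2\alpha dt}\Big|
\le p+2p\sum_{j=1}^{(p-1)/2}\frac1j\le3p\log p .
\]
The last step uses $1/j\le\log\frac{2j+1}{2j-1}$.

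The columns of $\bar\Phi_\ell/\sqrt\ell$ are unit vectors, so Gershgorin's theorem gives
\[
\delta_{2k}(\bar\Phi_\ell/\sqrt\ell)\le2k\sqrt{3p\log p}/\ell\le\sqrt3/16<1/9.\qedhere
\]
\end{proof}

For large $p$, the hypothesis holds when $k\le p^{1/4}\log p$ and $\ell=\lfloor p^{3/4}\log^2p\rfloor$, and also when $k\le\sqrt p/\log p$ and $\ell=\lfloor k\sqrt p\log p\rfloor$. This gives Theorems 4 and 7 of \cite{ay}. Taking $\ell=\lceil32k\sqrt{p\log p}\rceil$ in Theorem \ref{main} gives the following.

\begin{cor}
Suppose that $x$ is $k$-sparse, that $32k\sqrt{p\log p}\le p$, and that $q$ is the $r$th-order $\sd$ quantization of $U\bar\Phi x$. Then every solution of \eqref{decoder} with $\Psi=U\bar\Phi$ and $\epsilon=0$ satisfies
\[
\|x-\hat x\|_2\le6C_r(\pi r)^r\Big(33k\sqrt{\frac{\log p}p}\Big)^{r-1/2}\delta .
\]
\end{cor}

\section{Conclusion}

The recovery theorem of Arian and Y\i lmaz, in both of its forms, follows from a low-frequency test vector that vanishes at the boundary and two uses of \eqref{key}. Their applications to bounded orthonormal systems and chirp matrices follow once (P1) is checked. The separate result on further encoding in \cite[Section V]{ay} concerns a different decoder and is not treated here.

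\end{document}
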